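# Field-Guided Single Spin Dynamics Needs 3/2 Flips per Site to Reach the Ground State Energy of the Gaussian SK-Spin-Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quenching, greedy descent, tapping and simulated annealing all move by single spin flips, and they learn about the couplings only through the local fields. The limits of all such protocols are studied for the Sherrington-Kirkpatrick model with Gaussian couplings, zero external field and an initial state independent of the couplings. Running time, memory and computing power are unrestricted. For $N\to\infty$ it is proved that a protocol which leaves a positive fraction of the spins unflipped stays an extensive amount above the ground state energy. Approaching that energy requires asymptotically $3/2$ flips per site, and this number is attained if uphill flips are allowed. The proof rests on a spectral property which is shown to hold for all states close to the ground state energy. It uses the recently established structure of the zero temperature Parisi measure. No numerical value is obtained for the energy gap.

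**PACS.** 75.10.Nr Spin-glass and other random models – 02.60.Pn Numerical optimization – 02.10.Yn Matrix theory

## 1 Introduction and Summary

A local search in a disordered system has to find out what the landscape looks like, and it has to travel to a low point. In single spin dynamics the same moves serve both purposes. Flipping a spin changes the state, and the resulting change of the other local fields discloses the couplings of that spin. The number of flips is therefore a natural measure of effort.

Horner [1] compared several such procedures for the Sherrington-Kirkpatrick model [2]. His simulations give an energy per site of about $-0.729$ after a quench and $-0.760$ after repeated tapping. The ground state value is $\epsilon_0\approx-0.763$. He also recorded the number $\tau$ of flips per site and the fraction $\tau_0$ of spins flipped at least once. In the quench $\tau$ grows logarithmically, while $\tau_0$ extrapolates to $0.66$. About a third of the spins thus appear to be persistent in the sense of [3]. Related numerical work is found in [4–6]. This raises the question of how much a better rule could achieve. Could it reach $\epsilon_0$ without touching the spins in strong fields, and how many flips would it need?

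Earlier rigorous work addresses different questions. Downhill dynamics stops after polynomially many flips [7]. Mean field equations are known for block updates [8], and low degree algorithms do not find states with a gap in the local field distribution [9]. The energy $\epsilon_0$ itself is not hard to approach. A bounded number of matrix-vector products gives any fixed accuracy [10,11], under a hypothesis on the Parisi measure which has now been verified [12–14]. A lower bound on the number of flips must therefore come from a lack of information. The only previous bound known to me is $\tau\ge\tau_0\ge\frac12$. It holds because states near $\epsilon_0$ are almost orthogonal to the initial state [15].

Two features make it difficult to go further. First, the local fields of the unflipped spins are known exactly, so a protocol can check their stability without reading their mutual couplings. Second, the protocol decides which spins to leave alone on the basis of all it has seen. Disorder chaos [15,16] concerns perturbations chosen independently of the sample, and it does not cover this situation.

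The argument below separates two classes of states by a spectral test. The matrix $\theta\sigma\sigma^T/N$ is added to the coupling matrix, and one asks whether an eigenvalue leaves the semicircle. For a configuration $\sigma$ independent of the couplings this happens only for $\theta>1$ [17].

Section 2 defines the protocols and states the main theorem. Section 3 collects the results quoted from equilibrium theory. Section 4 applies the test to states reached with persistent spins, and Section 5 applies it to states near $\epsilon_0$. The two are compared in Section 6. Two Gaussian computations are placed in Appendices A and B.

The results are as follows. They refer to Gaussian couplings, zero external field and $N\to\infty$. Protocols see only local fields and start independently of the couplings.

If a fraction $u>0$ of the spins has never been flipped, the current state produces no outlying eigenvalue for some $\theta(u)>0$. This holds however the persistent spins are selected.

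For every $\theta>0$, all states with energy per site sufficiently close to $\epsilon_0$ do produce an outlying eigenvalue.

Consequently $\tau_0\le1-u$ forces an energy per site above $\epsilon_0+\Delta(u)$, where $\Delta(u)>0$ does not depend on the protocol or its duration. Approaching $\epsilon_0$ requires $\tau_0\to1$ and $\liminf\tau\ge\frac32$. A protocol with uphill flips attains $\tau\le\frac32$, so the constant is optimal.

## 2 SK-model and flip protocols

Let $J$ be a symmetric $N\times N$ matrix of the Gaussian orthogonal ensemble (GOE). Its entries have variance $1/N$ off the diagonal and $2/N$ on it. For $\sigma\in\{\pm1\}^N$ the local fields and the energy per site are
$$
k_i(\sigma)=\sigma_i\sum_{j\ne i}J_{ij}\sigma_j,\qquad \epsilon(\sigma)=-\frac1{2N}\sum_ik_i(\sigma).\tag{1}
$$
The diagonal does not enter (1) and is kept only for convenience. With $Q(w)=\frac12\langle w,Jw\rangle$ one has $\epsilon(\sigma)=-Q(\sigma)/N+o(1)$ uniformly in $\sigma$. Put
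$$e_0=-\epsilon_0=\lim_{N\to\infty}\max_\sigma Q(\sigma)/N.$$
Throughout, $o(1)$ tends to zero in probability, and "whp" means with probability tending to one as $N\to\infty$.

A *protocol* uses a random seed independent of $J$, which also fixes the initial state $\sigma(0)$. At step $s=1,2,\dots$ it either stops or flips one spin, giving $\sigma(s)$. The decision is an arbitrary measurable function of the seed and of all fields $k_i(\sigma(r))$ with $r<s$. A flip at site $j$ changes the fields by
$$
k_j\to-k_j,\qquad k_i\to k_i-2J_{ij}\sigma_i\sigma_j\quad(i\ne j).\tag{2}
$$
The definition includes Glauber dynamics with any temperature schedule, the greedy algorithm, and random or thermal tapping. Rejected moves are free, and a tap is counted as a sequence of single flips. After $s$ steps, $\tau(s)=s/N$, and $\tau_0(s)$ is the fraction of sites flipped at least once.

**Theorem 1.** *(a) For every $u\in(0,1)$ there is $\Delta(u)>0$ with the following property. For any sequence of protocols, whp every step $s$ with $\epsilon(\sigma(s))\le\epsilon_0+\Delta(u)$ satisfies*
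$$
\tau_0(s)>1-u\qquad\text{and}\qquad\tau(s)>\tfrac32-3u .
$$
*(b) There is a protocol which reaches an exact ground state with at most $3N/2$ flips. For every fixed $\Delta>0$ there is a polynomial time protocol which whp reaches $\epsilon\le\epsilon_0+\Delta$ with at most $3N/2$ flips.*

In (a) one may condition on the seed and apply the gauge transformation $J_{ij}\to\sigma_i(0)J_{ij}\sigma_j(0)$. It is therefore enough to treat arbitrary sequences of deterministic protocols starting from $\sigma(0)=(1,\dots,1)$.

The spectral test is expressed by
$$
\lambda_\theta(\sigma)=\lambda_{\max}\big(J+\theta\,\sigma\sigma^T/N\big).\tag{3}
$$

Some standard properties of the GOE are needed [18]. One has $\|J\|\to2$. Let $R(z)=(z-J)^{-1}$. Write a fixed complex $z\notin[-2,2]$ as $z=b+1/b$ with $|b|<1$. Then
$$
\frac1N\sum_i|R_{ii}(z)-b|\to0,\qquad \frac1N\ln\det(z-J)\to\frac{b^2}2-\ln b ,\tag{4}
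$$
where the second relation is for $0<b<1$.

For $v\in\mathbb R^N$ let $d(v)$ be the quadratic Wasserstein distance between the empirical distribution of the numbers $\sqrt Nv_i$ and the standard Gaussian. Vectors near the band edge have almost Gaussian entries, as shown in Appendix A:

**Lemma 1.** $\displaystyle\max_{\|v\|=1}\big[\langle v,Jv\rangle+d(v)^2\big]\le2+o(1)$.

## 3 Replica symmetry breaking at zero temperature

For a nonnegative, nondecreasing and integrable function $\gamma$ on $[0,1)$, let $\Phi_\gamma(t,y)$ solve
$$
\partial_t\Phi_\gamma+\tfrac12\big(\Phi_\gamma''+\gamma(t)\,\Phi_\gamma'^{\,2}\big)=0,\qquad\Phi_\gamma(1,y)=|y| .
$$
Primes denote derivatives in $y$. Define
$$\mathsf P(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\gamma(t)\,dt.$$
The following results are quoted.

**(i) Parisi formula** [19]. One has $e_0=\min_\gamma\mathsf P(\gamma)$. In an external field $h$ the same formula holds with $\Phi_\gamma(0,h)$ in place of $\Phi_\gamma(0,0)$. From now on $\gamma$ is the zero field minimizer and $\Phi=\Phi_\gamma$.

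**(ii) Regularity** [15, Proposition 2, Theorem 5 and Lemma 4]. The functional $\mathsf P$ is continuous in $L^1$. The function $\Phi(t,\cdot)$ is smooth, even and convex for $t<1$. There is $L\ge1$ with $|\Phi''|,|\Phi''''|\le L$ for all $y$ and $t\le\frac12$. The control representation of $\Phi$, evaluated at zero control, gives
$$\Phi(0,0)\ge\mathbb E\,\Phi(q,\sqrt qZ).$$
Here and below $Z$ is a standard Gaussian variable.

**(iii) Structure of the minimizer** [13, Theorem 1.3]. The function $\gamma$ is continuous and strictly increasing on $[0,1)$, and $\gamma(0)=0$. This recent preprint builds on [12]. Strict monotonicity is also proved in [14].

**(iv) Generalized TAP bound** [20, Theorem 8 with (1.37)–(1.41)]. For every $r>0$ there are $\delta_0>0$ and an integer $n_0$ such that whp the following holds for all $\mu\in[-1,1]^N$. Put $q=\|\mu\|^2/N$. Let $\sigma^1,\dots,\sigma^{n_0}$ be any configurations for which all overlaps $\langle\sigma^a,\mu\rangle/N$ and $q_{ab}=\langle\sigma^a,\sigma^b\rangle/N$, $a\ne b$, differ from $q$ by less than $\delta_0$. Then
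$$
\frac1{n_0}\sum_a\frac{Q(\sigma^a)}N\le\frac{Q(\mu)}N+\frac1N\sum_i\inf_y\big[\Phi(q,y)-\mu_iy\big]-\frac12\int_q^1t\gamma\,dt+r.\tag{5}
$$

By (i) and (ii), the magnetization $m(\sigma)=N^{-1}\sum_i\sigma_i$ obeys, for every fixed $h>0$,
$$
\max_\sigma\big[Q(\sigma)/N+h|m(\sigma)|\big]\le e_0+\tfrac12Lh^2+o(1).\tag{6}
$$

## 4 States reached with persistent spins

### 4.1 The unread couplings

Fix $u\in(0,1)$ and put $n=\lceil uN\rceil$. List the first $N-n$ distinct sites flipped by the protocol. If it never flips that many, complete the list with the smallest unused indices. Let $U$ be the set of the remaining $n$ sites.

By (2), each entry of the list is determined by the initial fields and by the rows of $J$ belonging to earlier entries. Whether the protocol will ever flip a new site is determined by the same data.

Equip the symmetric matrices with the inner product $\operatorname{tr}XY$. Then $J$ is isotropic, with variance $2/N$ in every direction. Let $\mathcal P$ be the orthogonal projection onto
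$$
\mathcal L=\Big\{X:\ X\text{ is supported on }U\times U,\ \ \sum_{j\ne i}X_{ij}=0\text{ for all }i\Big\},
$$
and put $A=J-\mathcal PJ$. Let $\mathcal F$ be the information contained in the list and in $A$. Quantities measurable with respect to $\mathcal F$ are called *known*. The initial fields and all listed rows are known. Hence the whole trajectory is known, with its energies, as long as $\tau_0\le1-u$.

For a fixed list, the event that this list is selected depends only on the corresponding $J-\mathcal PJ$. That matrix is independent of $\mathcal PJ$. On an enlarged probability space one may therefore write
$$
J=A+\mathcal PG,
$$
where $G$ is a GOE matrix independent of $\mathcal F$. Conditioning of this kind is familiar from query lower bounds for eigenvectors [21].

Let $\mathbf 1$ be the indicator vector of $U$. Let $\Pi$ project $\mathbb R^N$ onto the vectors supported on $U$ and orthogonal to $\mathbf 1$. It is convenient to compare $\mathcal P$ with $\mathcal P'X=\Pi X\Pi$. Among the matrices supported on $U\times U$, the kernels of $\mathcal P'$ and $\mathcal P$ consist respectively of
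$$
c\mathbf 1^T+\mathbf 1c^T\qquad\text{and}\qquad c\mathbf 1^T+\mathbf 1c^T-2\operatorname{diag}(c),\qquad c\in\mathbb R^U .
$$
The first matrix has Frobenius norm at least $\sqrt{2n}\,\|c\|$, and the difference of the two has norm $2\|c\|$. Thus $\mathcal P-\mathcal P'$ has norm $O(N^{-1/2})$ and rank at most $2n$. It follows that
$$
\mathbb E\,\|J-A-\Pi G\Pi\|_F^2=O(1/N),\tag{7}
$$
and that, for all $w\in\mathbb R^N$,
$$
f(w):=\mathbb E\big[e^{Q(w)}\mid\mathcal F\big]=\exp\Big(\tfrac12\langle w,Aw\rangle+\frac{\|\Pi w\|^4}{4N}+O(N^{-3/2})\|w\|^4\Big).\tag{8}
$$
By (7), $\|A\|\le5$ whp. The projection $\Pi$ differs from a diagonal projection by rank one. Therefore (4) gives
$$
N^{-1}\operatorname{tr}\Pi R(z)\to ub,\tag{9}
$$
regardless of how $U$ depends on $J$.

The aim of this section is the following statement.

**Theorem 2.** *For every $u\in(0,1)$ there is $\theta>0$ such that, for any sequence of protocols and any known configuration $\sigma$,*
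$$\lambda_\theta(\sigma)\le2+o(1).$$

### 4.2 An annealed bound for known vectors

A union bound over the choices of $U$ would be too costly. It is avoided by using a quantity whose mean does not depend on the protocol. This is a normalized annealed partition function of the spherical type [22]. It is evaluated on a shifted set, as in the band construction of [23].

**Lemma 2.** *Fix $\alpha\in(0,1]$. Let $v$ be a known unit vector and put $p=\|\Pi v\|^2$. Then*
$$
\langle v,(A+u\Pi)v\rangle\le2-\tfrac12\alpha p^2+\tfrac13\alpha^2+o(1).
$$

*Proof.* Fix $b\in(0,1)$, and put $z=b+1/b$ and $b'=b+\alpha$. Define
$$
\mathcal Z=\int f(w)\exp\Big(-\frac{\|w\|^4}{4N}-\frac{\|w\|^2}{2b'}\Big)\frac{dw}{(2\pi b')^{N/2}} .
$$
Since $\mathbb Ef(w)=\exp(\|w\|^4/4N)$, one has $\mathbb E\mathcal Z=1$. Hence $\mathcal Z\le N$ whp.

Let $S$ be the known set of all $w$ with
$$
\Big|\frac{\|w\|^2}N-b\Big|+\Big|\frac{\|\Pi w\|^2}N-ub\Big|+\frac{|\langle w,v\rangle|+|\langle w,\Pi v\rangle|+|\langle w,Av\rangle|}{\sqrt N}\le\delta_N .
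$$
Given $J$, consider the centered Gaussian measure with covariance $R(z)$. This matrix is whp positive and of bounded norm. Under this measure the two quadratic forms have means $N(b+o(1))$ and $N(ub+o(1))$, by (4) and (9). Their variances are $O(N)$, and the three linear forms have variances $O(1)$. If $\delta_N\to0$ slowly enough, $S$ therefore whp has measure at least $\frac12$. With (4) this gives
$$
\int_Se^{Q(w)}dw\ \ge\ e^{Nzb/2-o(N)}\frac{(2\pi)^{N/2}}{\sqrt{\det(z-J)}}
=\exp N\Big[\frac12+\frac{b^2}4+\frac12\ln(2\pi b)-o(1)\Big].\tag{10}
$$
An event which holds whp has, whp, conditional probability at least $\frac12$ given $\mathcal F$. Since $S$ is known, the final lower bound in (10) also holds for $\int_Sf(w)\,dw$.

Now restrict the integral defining $\mathcal Z$ to $S+\sqrt{\alpha N}\,v$. For $w\in S$ the shifted vector has squared norm $N(b'+o(1))$. By (8), uniformly on $S$,
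$$
\frac1N\ln\frac{f(w+\sqrt{\alpha N}v)}{f(w)}=\frac\alpha2\langle v,Av\rangle+\frac{(ub+\alpha p)^2-(ub)^2}4+o(1).
$$
Combining this with (10) and $\mathcal Z\le N$ yields
$$
\frac\alpha2\big(\langle v,Av\rangle+ubp\big)+\frac{\alpha^2p^2}4\le\frac{b'^2-b^2}4+\frac12\ln\frac{b'}b+o(1).
$$
As $b\uparrow1$ the right hand side tends to
$$\frac\alpha2+\frac{\alpha^2}4+\frac12\ln(1+\alpha)\le\alpha+\frac{\alpha^3}6.$$
Division by $\alpha/2$ gives the claim. ∎

### 4.3 A gap below the band edge

**Lemma 3.** *Put $p_0=u^3/16$ and $\kappa=p_0^4/7$. Then whp $\lambda_{\max}(A+u\Pi)\le2-\kappa$.*

*Proof.* Let $\lambda$ be the largest eigenvalue, $v$ a known unit eigenvector, and $p=\|\Pi v\|^2$. Given $\mathcal F$, the variable $\langle v,Jv\rangle$ has mean $\lambda-up$ and variance at most $2/N$. Lemma 1 therefore gives
$$
d(v)^2\le2-\lambda+p+o(1).
$$

Let $I$ be a uniformly chosen site, and couple $V=\sqrt Nv_I$ optimally to $Z$. If $a$ is the mean of $\sqrt Nv_i$ over $U$, then $p=\mathbb E[(V-a)^2;\,I\in U]$. The event $I\in U$ has probability at least $u$, and the density of $Z$ is at most $(2\pi)^{-1/2}$. Concentrating this mass as close to $a$ as possible shows that
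$$\mathbb E[(Z-a)^2;\,I\in U]\ge\pi u^3/6\ge u^3/2.$$
By the triangle inequality,
$$
u^3/2\le\big(\sqrt p+d(v)\big)^2\le4p+2(2-\lambda)+o(1).
$$
Thus whp either $2-\lambda\ge u^3/10\ge\kappa$, or $p\ge p_0$. In the second case Lemma 2 with $\alpha=p_0^2$ gives $\lambda\le2-p_0^4/6+o(1)$. ∎

### 4.4 Response to the rank one perturbation

*Proof of Theorem 2.* Put $x=\sigma/\sqrt N$ and fix $\delta>0$. Write $z=2+\delta+i\delta$ as $b+1/b$ with $|b|<1$. The matrix
$$\tilde R=(z-A-\Pi G\Pi)^{-1}$$
has norm at most $1/\delta$. By (7), $\|\tilde R-R(z)\|=o(1)$. Gaussian integration by parts gives
$$
\mathbb E[\Pi G\Pi\tilde R\mid\mathcal F]=\frac1N\,\mathbb E\big[(\operatorname{tr}\Pi\tilde R)\,\Pi\tilde R+\Pi\tilde R\Pi\tilde R\mid\mathcal F\big].
$$
Insert this into the conditional mean of the identity $(z-A)\tilde R=1+\Pi G\Pi\tilde R$. By (9) and bounded convergence, the vector $y=\mathbb E[\tilde Rx\mid\mathcal F]$ satisfies
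$$
\|(z-A-ub\,\Pi)\,y-x\|=o(1).
$$
Since $\operatorname{Re}b<1$, Lemma 3 shows that the Hermitian part of $z-A-ub\,\Pi$ is whp at least $\kappa$. Hence $\|y\|\le1/\kappa+o(1)$.

As a function of $G$, the number $x^T\tilde Rx$ is $\delta^{-2}$-Lipschitz in Frobenius norm. Its conditional variance is therefore $O(1/N)$. This proves
$$|x^TR(z)x|\le1/\kappa+o(1).$$

Whp every eigenvalue $t$ of $J$ is at most $2+\delta/2$, and for such $t$
$$\operatorname{Re}\frac1{z-t}\ge\frac1{5(2+\delta-t)}.$$
Consequently $\langle x,R(2+\delta)x\rangle\le6/\kappa$ whp. By the Cauchy-Schwarz inequality,
$$\frac\kappa6\langle w,x\rangle^2\le\langle w,(2+\delta-J)w\rangle\qquad\text{for all }w.$$
This says that $\lambda_\theta(\sigma)\le2+\delta$ for $\theta=\kappa/6$. The value of $\theta$ does not depend on $\delta$, which was arbitrary. ∎

## 5 States near the ground state energy

This section does not refer to any dynamics.

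**Theorem 3.** *For every $\theta>0$ there is $c>0$ such that whp, simultaneously for all $\sigma\in\{\pm1\}^N$,*
$$
Q(\sigma)/N\le e_0-c+\big(\lambda_\theta(\sigma)-2\big)_+ .
$$

The proof has two parts. First, low lying states which belong to a cluster with small mutual overlap are shown to produce an outlier. Then it is shown that, if the theorem failed, the exceptional states would themselves form such a cluster.

### 5.1 Clusters with small overlap

A *$(q,\delta)$-cluster* is a family of $M=\lceil1/\delta\rceil$ configurations with
$$Q(\sigma^a)/N\ge e_0-\delta\quad\text{for all }a,\qquad|q_{ab}-q|\le\delta\quad\text{for all }a\ne b.$$
Its center is a generalized TAP state in the sense of [20]. The energy of such states at positive temperature is computed in [20, Theorem 5]. Here only a zero temperature estimate for small $q$ is required.

**Lemma 4.** *For every $\theta>0$ there are $q\in(0,\frac14)$ and $\delta\in(0,q/4)$ such that whp every member of every $(q,\delta)$-cluster has $\lambda_\theta\ge2+\theta q/3$.*

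*Proof.* By (iii), $q$ can be chosen so that
$$
4L\gamma(q)+16L^2q\le\theta/2.\tag{11}
$$
Below, $o_\delta$ denotes an error which at this fixed $q$ is whp arbitrarily small, uniformly over clusters, once $\delta$ is small enough.

Let $\mu=M^{-1}\sum_a\sigma^a$ and $\bar q=\|\mu\|^2/N$. Both $\bar q$ and all $\langle\sigma^a,\mu\rangle/N$ are within $2\delta$ of $q$. For small $\delta$, the bound (5) therefore applies to any $n_0$ members of the cluster.

Put $v=\mu/\|\mu\|$, $d=d(v)$ and $D=2-\langle v,Jv\rangle$. Then $Q(\mu)/N=\bar q(1-D/2)$. Couple $V=\sqrt Nv_I$ optimally to $Z$ as before. For any random variable $Y$ on the space of this coupling, (5) gives
$$
e_0\le\bar q\Big(1-\frac D2\Big)+\mathbb E\big[\Phi(\bar q,Y)-\sqrt{\bar q}\,VY\big]-\frac12\int_{\bar q}^1t\gamma\,dt+o_\delta.\tag{12}
$$
Take $Y=\sqrt{\bar q}\,\big(Z+\rho(V-Z)\big)$ with $\rho=1/(2L)$. Since $\mathbb EV^2=\mathbb EZ^2=1$ and $\mathbb E(V-Z)^2=d^2$,
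$$
\mathbb E\,\sqrt{\bar q}\,VY=\bar q\Big(1-\frac{d^2}2+\frac{\rho d^2}2\Big),\qquad\mathbb E\,Z(V-Z)=-\frac{d^2}2 .
$$
By (ii), $\Phi''(\bar q,0)\ge0$ and $|\Phi'(\bar q,y)-\Phi''(\bar q,0)y|\le L|y|^3/6$. Expand $\Phi(\bar q,Y)$ around $\sqrt{\bar q}Z$. The part of $\Phi'$ which is linear in $y$ contributes a nonpositive term. Using $\mathbb EZ^6=15$ for the rest, one obtains
$$
\mathbb E\,\Phi(\bar q,Y)\le\mathbb E\,\Phi(\bar q,\sqrt{\bar q}Z)+\tfrac12\bar q^2d+\tfrac14\rho\bar qd^2 .
$$
On the other hand, (i) and (ii) give
$$
e_0\ge\mathbb E\,\Phi(\bar q,\sqrt{\bar q}Z)-\frac12\int_{\bar q}^1t\gamma\,dt-\tfrac14\bar q^2\gamma(\bar q).
$$
Substitution into (12) and division by $\bar q$ yield
$$
\tfrac12(D-d^2)+\tfrac14\rho d^2\le\tfrac14\bar q\gamma(\bar q)+\tfrac12\bar qd+o_\delta .
$$
Now $\frac12\bar qd\le\frac18\rho d^2+L\bar q^2$, and Lemma 1 gives $D-d^2\ge-o(1)$. Hence $\frac18\rho D\le\frac14\bar q\gamma(\bar q)+L\bar q^2+o_\delta$. By (11) and the continuity of $\gamma$,
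$$
D\le4Lq\gamma(q)+16L^2q^2+o_\delta\le\theta q/2+o_\delta .
$$
Finally, $\langle v,\sigma^a\rangle^2/N\ge q-o_\delta$. Using $v$ as a trial vector in (3) gives
$$\lambda_\theta(\sigma^a)\ge2-D+\theta q-o_\delta\ge2+\theta q/2-o_\delta.$$
It remains to choose $\delta$ small. ∎

### 5.2 Guerra's interpolation

Take a partition $0=t_0<\dots<t_K=1$. Put $\gamma_\ell=\gamma(t_\ell)$ for $\ell<K$, and choose $\gamma_K=\beta>\gamma_{K-1}$. Let $\hat\gamma$ be the step function equal to $\gamma_\ell$ on $[t_\ell,t_{\ell+1})$. Let $\xi_1,\dots,\xi_K$ be independent centered Gaussian vectors in $\mathbb R^N$, with independent entries of variance $t_\ell-t_{\ell-1}$.

For a function $W$ of the spins and $a\ge0$, define
$$
F_K=\frac1\beta\ln\sum_\sigma\exp\beta\Big(W(\sigma)+\sqrt a\sum_\ell\langle\xi_\ell,\sigma\rangle\Big),\qquad
F_\ell=\frac1{\gamma_\ell}\ln\mathbb E_{\xi_{\ell+1}}e^{\gamma_\ell F_{\ell+1}} .
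$$
For $\gamma_0=0$ the last expression means the plain average. Write $F(W,a)=F_0$. This functional is increasing and convex in $W$, and $F(W,0)\ge\max W$.

At fixed $W$ a replica is generated as follows. The vectors $\xi_{\ell+1}$ are drawn successively, with density $e^{\gamma_\ell(F_{\ell+1}-F_\ell)}$ relative to their Gaussian law. Then $\sigma$ is drawn with the Boltzmann weights in $F_K$. The resulting law of $\sigma$ is the gradient of $F$ with respect to $W$. The symbol $\langle\cdot\rangle_\ell$ averages over replicas which share $\xi_1,\dots,\xi_\ell$ and are continued independently.

Let $Q'$ be a copy of $Q$ independent of $W$. The identity of Guerra [24], in the form used by Talagrand [25], reads for $0<s<a$
$$
\frac1N\frac d{ds}\,\mathbb E\,F(W+\sqrt s\,Q',a-s)=-\frac12\int_0^1t\hat\gamma\,dt-\frac14\sum_{\ell=1}^K(\gamma_\ell-\gamma_{\ell-1})\,\mathbb E\big\langle(q_{12}-t_\ell)^2\big\rangle_\ell .\tag{13}
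$$
It holds for arbitrary $W$, as recalled in Appendix B.

For $W=0$ the sites decouple, and
$$
\frac{F(0,1)}N\le\Phi_{\hat\gamma}(0,0)+\frac{\ln2}\beta,\qquad
\frac{F(0,a)}N\le\sqrt a+\frac a2\int_0^1\gamma\,dt+\frac{\ln2}\beta .\tag{14}
$$
Both bounds use $\ln(2\cosh\beta y)\le\beta|y|+\ln2$. The first is then the Cole-Hopf solution of the equation for $\Phi_{\hat\gamma}$. The second follows from Gaussian concentration for a $\sqrt a$-Lipschitz function at each level.

By (i) and (ii), the number
$$
\nu=\mathsf P(\hat\gamma)-e_0+(\ln2)/\beta\ \ge\ (\ln 2)/\beta
$$
can be made arbitrarily small by refining the partition and increasing $\beta$.

### 5.3 Interpolation with a penalty

Pairs of low lying states are known to exist at every overlap in the support of $d\gamma$ [26]. Here a whole cluster is needed, and it must lie inside a prescribed set which depends on $J$. To allow integration by parts, this set is defined from one part of $J$, and only a small independent part is interpolated.

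*Proof of Theorem 3.* Let
$$X=\max_\sigma\big[Q(\sigma)/N-(\lambda_\theta(\sigma)-2)_+\big].$$
This is a $\frac32$-Lipschitz function of $J$ in operator norm. By Gaussian concentration it suffices to show that $\limsup\mathbb EX<e_0$. Since $X\le\max Q/N$, the alternative is that $\mathbb EX\to e_0$ along a subsequence. Assume this and work along that subsequence.

Take $q$ and $\delta$ from Lemma 4. Put $M=\lceil1/\delta\rceil$ and $\delta'=\min(\delta,\theta q)/6$. Choose $\eta\in(0,\frac12)$ so small that
$$
5\sqrt\eta<\delta',\qquad\sqrt\eta+\frac\eta2\int_0^1\gamma\,dt\le\frac{\delta'}{8M}.\tag{15}
$$
By (iii), $\Gamma=\gamma(q+\delta/2)-\gamma(q-\delta/2)$ is positive. Choose a partition containing $q\pm\delta/2$, and a value of $\beta$, such that
$$
\nu\le\frac{\delta'}{8M},\qquad\nu\le\frac{\eta\Gamma\delta^2}{40M^2}.\tag{16}
$$
All these choices are independent of $N$.

Write $J=\sqrt{1-\eta}\,J_1+\sqrt\eta\,J_2$ with independent GOE matrices, and let $Q_1,Q_2$ be their quadratic forms. Denote by $\lambda^{(1)}_\theta$ the quantity (3) for $J_1$. Define
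$$
\pi(\sigma)=\big(\lambda^{(1)}_\theta(\sigma)-2-5\sqrt\eta\big)_+,\qquad W=\sqrt{1-\eta}\,Q_1-N\pi,
$$
$$
\varphi(s)=N^{-1}\mathbb E\,F(W+\sqrt s\,Q_2,\eta-s),\qquad0\le s\le\eta .
$$

*The end points.* The penalty $\pi(\sigma)$ exceeds $(\lambda_\theta(\sigma)-2)_+$ by at most $(\|J-J_1\|-5\sqrt\eta)_+$. The mean of this quantity tends to zero, because $\|J-J_1\|\le\eta\|J_1\|+\sqrt\eta\|J_2\|$. Therefore
$$
\varphi(\eta)\ge\mathbb EX-o(1)=e_0-o(1).\tag{17}
$$
At $s=0$ the penalty may be dropped for an upper bound. Apply (13) with $W=0$ and $a=1$ up to $s=1-\eta$, and then use (14). This gives
$$
\varphi(0)\le N^{-1}\mathbb E\,F(\sqrt{1-\eta}\,Q_1,\eta)\le\Phi_{\hat\gamma}(0,0)+\frac{\ln2}\beta-\frac{1-\eta}2\int_0^1t\hat\gamma\,dt.\tag{18}
$$

*Overlaps.* Integrate (13) for $\varphi$, and insert (17) and (18). The result is
$$
\int_0^\eta\sum_\ell(\gamma_\ell-\gamma_{\ell-1})\,\mathbb E\big\langle(q_{12}-t_\ell)^2\big\rangle_\ell\,ds\le4\nu+o(1).
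$$
The levels with $q-\delta/2<t_\ell\le q+\delta/2$ have total weight $\Gamma$. For large $N$ there are consequently such a level $\ell$ and a value $s\in(0,\eta)$ with
$$\mathbb E\big\langle(q_{12}-t_\ell)^2\big\rangle_\ell\le\frac{5\nu}{\eta\Gamma}.$$
Draw $M$ replicas from $\langle\cdot\rangle_\ell$ at this $s$. By Chebyshev's inequality and (16), the probability that some pair has $|q_{ab}-q|>\delta$ is at most
$$\frac{M^2}2\cdot\frac4{\delta^2}\cdot\frac{5\nu}{\eta\Gamma}\le\frac14.$$

*Energies and penalties.* Convexity of $F$ gives, for a single replica,
$$
\langle W\rangle\ge F(W+\sqrt sQ_2,\eta-s)-F(\sqrt sQ_2,\eta-s).
$$
By (13), the mean of each of the two values of $F$ is nonincreasing in $s$. With (14)–(17) it follows that
$$
\frac{\mathbb E\langle W\rangle}N\ge\varphi(\eta)-\frac{F(0,\eta)}N\ge e_0-\frac{\delta'}{4M}-o(1).
$$
Consider the nonnegative function
$$
T(\sigma)=\frac{\sqrt{1-\eta}\,\max Q_1-W(\sigma)}N=\sqrt{1-\eta}\;\frac{\max Q_1-Q_1(\sigma)}N+\pi(\sigma).
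$$
It satisfies $\mathbb E\langle T\rangle\le\delta'/(4M)+o(1)$. By Markov's inequality, the probability that some replica has $T>\delta'$ is at most $\frac14+o(1)$.

With probability at least $\frac12-o(1)$, the replicas thus have all overlaps within $\delta$ of $q$, and they satisfy
$$
\frac{Q_1(\sigma^a)}N\ge\frac{\max Q_1}N-2\delta'\ge e_0-\delta,\qquad
\lambda^{(1)}_\theta(\sigma^a)\le2+5\sqrt\eta+\delta'<2+\frac{\theta q}3 .
$$
They form a $(q,\delta)$-cluster for $J_1$. The replicas were drawn conditionally on the couplings, so $J_1$ still has the GOE law. This contradicts Lemma 4. ∎

## 6 Number of spin flips

### 6.1 The lower bound

*Proof of Theorem 1(a).* Given $u$, take $\theta$ from Theorem 2 and then $c$ from Theorem 3. Put
$$\Delta(u)=\min(c/2,\;u^2/L).$$

Among the states visited while $\tau_0\le1-u$, select one of lowest energy. It is known in the sense of Section 4.1. By Theorems 2 and 3, its energy per site is at least $\epsilon_0+c-o(1)$. Hence whp every visited state with $\epsilon\le\epsilon_0+\Delta(u)$ has $\tau_0>1-u$.

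Equation (6) with $h=u/L$ shows that whp all such states also have $|m|\le2u$. A site with $\sigma_i=-1$ has been flipped at least once. Any other site which has been flipped at all has been flipped at least twice. Therefore
$$
\tau\ge\frac{1-m}2+2\Big(\tau_0-\frac{1-m}2\Big)=2\tau_0-\frac{1-m}2>\frac32-3u .\qquad∎
$$

### 6.2 An optimal protocol

*Proof of Theorem 1(b).* Flip every spin once. By (2) this reveals all couplings. Compute a ground state $\sigma^*$. One of the states $\pm\sigma^*$ differs from the current state on at most $N/2$ sites. Flip these sites.

For the polynomial time version, replace the exact computation by the algorithm of [11, Corollary 2.2]. It whp reaches $\epsilon_0+\Delta$ for any fixed $\Delta>0$, provided that $\gamma$ is strictly increasing. This condition holds by (iii). ∎

The protocol explores first and moves afterwards. Theorem 1(a) shows that interleaving the two tasks cannot save an extensive number of flips on the way to $\epsilon_0$.

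### 6.3 Quench, tapping and annealing

Theorem 1(a) holds simultaneously at all steps. It therefore applies both at fixed times and to the final state of a quench, whatever the order of the limits of large time and large $N$.

Suppose that the extrapolation $\tau_0\approx0.66$ of [1], obtained there with binary couplings, is valid for Gaussian couplings. Then the quench ends an extensive amount above the ground state energy, even if $\tau$ diverges. Repeated flips of the mobile spins cannot close this gap under any rule. The inequality $\tau_0<1$ for the quench is itself a numerical observation and is not proved here.

Conversely, any annealing or tapping schedule whose energy approaches $\epsilon_0$ must have $\tau_0\to1$. Repeated random tapping meets this condition, and Theorem 1 places no limit on its energy after many cycles. Finally, the protocol of Section 6.2 uses uphill flips. For strictly downhill protocols the lower bound $3/2$ remains valid, but it is not claimed to be optimal.

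## Appendix A: Vectors near the band edge

Let $g$ have independent centered Gaussian entries of variance $1/N$. For unit vectors $v,v'$ with $r=\langle v,v'\rangle$,
$$
\operatorname{Var}\big(\langle v,Jv\rangle-\langle v',Jv'\rangle\big)=\frac4N(1-r^2)\le\frac8N(1-r)=\operatorname{Var}\big(2\langle g,v-v'\rangle\big).
$$
The Sudakov-Fernique inequality for processes with equal means gives
$$
\mathbb E\max_{\|v\|=1}\big[\langle v,Jv\rangle+d(v)^2\big]\le\mathbb E\max_{\|v\|=1}\big[2\langle g,v\rangle+d(v)^2\big].
$$
One has $2\langle g,v\rangle=1+\|g\|^2-\|g-v\|^2$, together with $\|g-v\|\ge|d(v)-d(g)|$ and $d(v)\le\sqrt2$. The right hand side is therefore at most $2+3\,\mathbb E\,d(g)$, which tends to $2$. The maximum on the left is a $1$-Lipschitz function of $J$. Gaussian concentration completes the proof of Lemma 1.

## Appendix B: Derivative of the interpolating functional

Let $\langle\cdot\rangle_{K+1}$ refer to two identical replicas. Differentiating the recursion of Section 5.2 twice gives, for any kernel $C$,
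$$
\sum_{\sigma,\sigma'}C(\sigma,\sigma')\frac{\partial^2F_j}{\partial W(\sigma)\,\partial W(\sigma')}=\sum_{\ell=j}^K\gamma_\ell\big(\langle C\rangle_{\ell+1}-\langle C\rangle_\ell\big),\tag{19}
$$
where the averages are conditioned on $\xi_1,\dots,\xi_j$.

The covariance of $Q'$ is $Nq_{12}^2/2$. By Gaussian integration by parts and (19) with $j=0$, the derivative of $\mathbb EF/N$ with respect to the variance $s$ of this term is
$$
\frac14\Big[\beta-\sum_{\ell=1}^K(\gamma_\ell-\gamma_{\ell-1})\,\mathbb E\langle q_{12}^2\rangle_\ell\Big].\tag{20}
$$

In the derivative of $F$ with respect to $a$, level $j$ contributes the average of
$$\tfrac12(t_j-t_{j-1})\big(\nabla^2F_j+\gamma_{j-1}\|\nabla F_j\|^2\big).$$
The Laplacian and the gradient are taken in the total field acting on the spins. Use (19) with $C=Nq_{12}$, and $\|\nabla F_j\|^2=N\langle q_{12}\rangle_j$. After summation over $j$, the derivative of $\mathbb EF/N$ with respect to $a$ is
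$$
\frac12\Big[\beta-\sum_{\ell=1}^K(\gamma_\ell-\gamma_{\ell-1})\,t_\ell\,\mathbb E\langle q_{12}\rangle_\ell\Big].\tag{21}
$$
Subtract (21) from (20) and complete the square, using
$$\sum_{\ell=1}^K(\gamma_\ell-\gamma_{\ell-1})\,t_\ell^2=\beta-2\int_0^1t\hat\gamma\,dt.$$
This gives (13).
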